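\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,algorithm,algorithmic}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\newcommand*{\tbar}{\bar t}
\newcommand*{\fbar}{\bar f}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\R}{\mathbb R}
\newcommand*{\Ex}{\mathbb E}
\newcommand*{\Err}{\mathcal E}
\newcommand*{\F}{\mathcal F}
\newcommand*{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Finding Traffic Equilibria with Few All-or-Nothing Assignments in the Stable Dynamics and Beckmann Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many all-or-nothing assignments are needed to find a traffic equilibrium with duality gap $\eps$. Kubentayeva and Gasnikov proved bounds of order $\eps^{-2}$ for the stable dynamics and Beckmann models. Other known methods have a smaller power of $1/\eps$, or converge linearly at a rate that depends on the size or geometry of the network. We show that in the stable dynamics model $1+W^*$ assignments suffice, up to a squared logarithm, where $W^*$ is the sum of the equilibrium flow-to-capacity ratios. The accuracy enters only through the logarithm. In the Beckmann model with the usual quartic costs, we lower the exponent in the bound of Kubentayeva and Gasnikov from $2$ to $2/9$. On networks of parallel links, both results are tight up to logarithms for methods that average all-or-nothing flows.
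\end{abstract}

\section{Introduction}

Traffic assignment predicts how drivers spread over a road network when each takes a fastest route. In the model of Beckmann et al.\ (1956), the time on a link $e$ grows with its flow $f_e$, usually by the BPR formula
\begin{equation}\label{eq:bpr}
\tau_e(f_e)=\tbar_e\bigl(1+\rho\,(f_e/\fbar_e)^{1/\mu}\bigr).
\end{equation}
Here $\tbar_e$ is the free flow time, $\fbar_e$ is the capacity, and the standard choice is $\mu=1/4$. In the stable dynamics model of Nesterov and de Palma (2003), capacities are hard constraints. A link is passed in time $\tbar_e$ until it saturates, and then a queue may add any delay.

Our results use the \emph{load} $\sum_e f_e/\fbar_e$ of a flow. For example, send 3000 veh/h over parallel roads of different lengths, each of capacity 2000 veh/h. The stable dynamics equilibrium fills the fastest road and half of the second one. Its load is $3/2$, however many slower roads there are.

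The basic step of most algorithms is the all-or-nothing assignment, which sends every demand along a shortest path for given link times. Kubentayeva and Gasnikov (2021), cited below as KG, proved that universal gradient methods reach a computable duality gap $\eps$ after $O(\eps^{-2})$ such steps in both models. The same rate is used by Kubentayeva et al.\ (2023).

Several approaches give a smaller power of $1/\eps$. In the Beckmann model, the Frank--Wolfe method takes $O(\eps^{-1})$ steps (Jaggi, 2013), and accelerated exponential weights take $O(\eps^{-1/2})$ (Vu et al., 2022). Entropy smoothing gives $O(\eps^{-1})$ logit assignments in both models (Baimurzina et al., 2019). The stable dynamics model is a minimum cost multicommodity flow problem. For directed multicommodity flows, Chen et al.\ (2025) obtain almost linear time per commodity, multiplied by the inverse relative accuracy. New methods for the $\ell_1$ ball (Mart\'inez-Rubio and Guzm\'an, 2026; Loginov et al., 2026) also apply to the dual problem. They need $O(\eps^{-1})$ subgradients, up to logarithms.

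Linear convergence is known at a different price. Cutting-plane methods (Vaidya, 1996; Bertsimas and Vempala, 2004) need a number of assignments proportional to the number of links. Linear rates for variants of the Frank--Wolfe method depend on condition numbers of the feasible polytope (Lacoste-Julien and Jaggi, 2015). Babonneau et al.\ (2006) speed up cutting planes in practice by working only with links that are close to saturation. We know of no earlier bound that is both polylogarithmic in $1/\eps$ and nearly linear in the load.

Our \textbf{main contributions} are these:
\begin{itemize}
\item In the stable dynamics model, the stopping criterion of KG is met after $O((1+W^*)\ln^2U)$ assignments. Here $W^*$ is the equilibrium load and $U$ is proportional to $1/\eps$. Up to logarithms, this bound exceeds neither that of KG for the same criterion, outside trivial cases, nor the cutting-plane bound.
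\item In the Beckmann model, the exponent $2$ of KG becomes $2\mu/(2+\mu)$, which is $2/9$ for standard costs.
\item We give matching lower bounds on networks of parallel links.
\end{itemize}

The method borrows several ideas. Cutting a log-concave measure through its centroid goes back to Gr\"unbaum (1960), and Bertsimas and Vempala (2004) implemented it by random walks. Exponential perturbation of link costs is taken from Kalai and Vempala (2005), and annealing from Kalai and Vempala (2006). The $\ell_1$ methods above suggested using an averaged centre to escape dependence on the dimension. The restricted master problem and its artificial variable are standard in column generation, and the final repair of the flows is that of KG. What we add is a potential whose range is controlled by the load, and a way to make the cuts sparse without losing linear convergence.

Section~\ref{sec:problem} defines the models and recalls the bounds of KG. Section~\ref{sec:methods} presents the method and its complexity, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} discusses limitations. The proofs are in the Appendix.

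\section{Problem statement}\label{sec:problem}

The network is a directed graph $(V,E)$ with origins $O$ and positive $\tbar_e,\fbar_e$. Each origin--destination pair $w$ has a demand $d_w$ and a nonempty set $P_w$ of simple paths. Put
\[
d=\sum_w d_w,\qquad H=\max_w\max_{p\in P_w}|p|,\qquad M=\sqrt{2H}\,d.
\]
KG call $H$ the diameter. We read it as the largest number of links in a path, which is what their bound $M$ on the variation of subgradients requires.

A link flow is \emph{feasible} if it comes from splitting each $d_w$ among the paths of $P_w$. Feasible flows form a polytope $\Theta X$, and they satisfy $\sum_e f_e\le dH$. For link times $t\ge\tbar$ let
\[
\Phi(t)=-\min_{f\in\Theta X}\ip ft .
\]
An \emph{assignment} computes $\Phi(t)$ and a minimizer that uses one path per pair. It takes $O(|O|(|E|+|V|\log|V|))$ operations (KG, Algorithm~1).

Both models lead to the pair of problems
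\[
\Psi(f)\to\min_{f\in\Theta X},\qquad Q(t)=\Phi(t)+h(t)\to\min_{t\ge\tbar},
\]
where $h(t)=\sum_e c_e(t_e-\tbar_e)^{1+\mu}$ and, for $f\ge0$,
\[
\Psi(f)=\sup_{t\ge\tbar}\{\ip ft-h(t)\}=\ip f\tbar+\sum_e\psi_e(f_e),\qquad
\psi_e(z)=\sup_{x\ge0}\{zx-c_ex^{1+\mu}\}.
\]
An equilibrium $(f^*,t^*)$ solves both problems, and $\Psi^*:=\Psi(f^*)=-Q(t^*)$ (KG, Section~2).

\textbf{Beckmann model.} Here $0<\mu\le1$ and $\Psi(f)=\sum_e\int_0^{f_e}\tau_e$. From \eqref{eq:bpr},
\[
c_e=\frac{d}{(1+\mu)R_e^{\mu}},\qquad\text{where } R_e=\tau_e(d)-\tbar_e .
\]
We write $\tilde R^2=\sum_eR_e^2$. We let $g$ be any feasible flow and $\pi$ be the identity map.

\textbf{Stable dynamics model.} Here we set $\mu=0$ and $c_e=\fbar_e$. Thus $\Psi(f)=\ip f\tbar$ if $f\le\fbar$, and $\Psi(f)=+\infty$ otherwise. Like KG, we are given a feasible flow $g$ with $\xi=1-\max_e g_e/\fbar_e>0$. Their map
\[
\pi(f)=\frac{\xi f+\eta g}{\xi+\eta},\qquad \eta=\bigl(\max_e f_e/\fbar_e-1\bigr)_+,
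\]
turns any feasible flow into a feasible flow that respects the capacities.

\textbf{Stopping criterion.} In both models the goal is to find $\hat f\in\Theta X$ and $\hat t\ge\tbar$ with
\begin{equation}\label{eq:stop}
Q(\hat t)+\Psi(\pi(\hat f))\le\eps .
\end{equation}
This implies $Q(\hat t)-Q(t^*)\le\eps$ and $\Psi(\pi(\hat f))-\Psi^*\le\eps$. We assume $\eps\le\Psi(g)$, since otherwise the pair $(g,\tbar)$ works.

Let $R=\|t^*-\tbar\|_2$. By Theorems 3.2, 3.4, 3.6 and 3.7 of KG, the numbers of iterations sufficient for \eqref{eq:stop} in the stable dynamics and Beckmann models are, respectively,
\begin{equation}\label{eq:KG}
O\Bigl(\Bigl(\frac{M\max\{R,R_g\}}{\eps}\Bigr)^2\Bigr)
\quad\text{and}\quad
O\Bigl(\Bigl(\frac{\tilde RM}{\eps}\Bigr)^2\Bigr),
\qquad\text{where } R_g=\frac{\Psi(g)-\Psi^*}{\xi\min_e\fbar_e}.
\end{equation}

\section{Numerical methods}\label{sec:methods}

We use two constants, depending on the model:
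\[
\begin{array}{lll}
\text{stable dynamics:}& C=4\Psi(g)/\xi, & U=(C/\eps)\,(1+dH/\min_e\fbar_e),\\[3pt]
\text{Beckmann:}& C=2(1+1/\mu)\Psi(g), & U=|E|\,(C+d\tilde R)/\eps .
\end{array}
\]
In both cases $C\ge4\eps$ and $U\ge4$. Operations are counted in real arithmetic with elementary functions and random numbers, for fixed $\mu$.

\subsection{Reconstruction of admissible flows}

The method needs a starting flow of small load. To get one, add a virtual link $0$ that can serve the whole demand at total cost $C$. Let $u$ be its unit vector, and put
\[
\F=\{\alpha\hat f+(1-\alpha)u:\ \hat f\in\Theta X,\ 0\le\alpha\le1\}.
\]
Every time vector, including $\tbar$, has coordinate $0$ equal to $C$. So $\ip ft$ and $\Psi(f)$ gain the term $Cf_0$. The functions $\Phi,h,Q$ are unchanged, and the index $e$ always runs over real links.

\begin{lemma}\label{lem:virtual}
Every $f\in\F$ satisfies $\Psi(f)\ge\Psi^*$. If $f=\alpha\hat f+(1-\alpha)u\in\F$ and $\Psi(f)\le2\Psi(g)$, then $\alpha>0$ and $\Psi(\pi(\hat f))\le\Psi(f)$.
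\end{lemma}

\subsection{One stage of the method}

Fix positive integers $J,K$ and a set $S_0\subseteq E$, and put $L=3J$. The links of $S_0$ are counted one by one rather than by their load. In the stable dynamics model $S_0$ will be empty.

A stage has a temperature $\gamma\in[2^{-J}C,\,C/2]$. Define
\[
\theta=\frac\gamma C,\qquad s_e=\Bigl(\frac{\gamma}{c_e}\Bigr)^{\frac1{1+\mu}},\qquad
a_e(f)=\frac{s_ef_e}{\gamma},\qquad W_\gamma(f)=\sum_{e\notin S_0}a_e(f).
\]
In the stable dynamics model $a_e(f)=f_e/\fbar_e$ at every temperature. We measure a flow $f\in\F$ by
\[
\Err_\gamma(f)=\frac{\Psi(f)-\Psi^*}{\gamma}+L\,W_\gamma(f).
\]
Both terms are nonnegative.

\paragraph{Random times.} Introduce tolls $r_e=Ls_e$ on $E\setminus S_0$, and zero tolls elsewhere. Then $\ip fr=\gamma LW_\gamma(f)$. For $y\in\R_+^E$ set
\[
t_e(y)=\tbar_e+3r_e+s_ey_e .
\]
Let $\nu$ be the law under which the $y_e$ are independent and
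\[
\nu(y_e\ge x)=\exp(-x^{1+\mu}),\qquad x\ge0 .
\]
This law is log-concave. We write $\Ex$ for expectation under $\nu$.

\paragraph{Sparse cuts.} Given the input flow $f$ of the stage, let $S=S_0\cup\{e:a_e(f)>1/2\}$. For each flow $f^k$ generated in the stage, define
\[
\tilde f^k_e=\begin{cases}f^k_e,&\text{if } e\in S\text{ or }a_e(f^k)>W_\gamma(f^k)/(8K),\\ 0,&\text{otherwise,}\end{cases}
\]
\begin{equation}\label{eq:cut}
\ell_k(y)=\frac{\ip{f^k}{\tbar+3r}}{\gamma}+\sum_ea_e(\tilde f^k)\,y_e\ \le\ \frac{\ip{f^k}{t(y)}}{\gamma}.
\end{equation}
Put $m_k=\min_{0\le i\le k}\ell_i$ and $Z_k=\Ex\exp(m_k)$. Let $\nu_k$ be the probability measure with density $\exp(m_k)/Z_k$ relative to $\nu$. It is log-concave, because $m_k$ is concave.

Call a point \emph{deep} for $\nu_k$ if every closed half-space containing it has $\nu_k$-measure at least $1/4$. The centroid is deep by Gr\"unbaum's inequality, stated as (F1) in the Appendix.

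\paragraph{Master problem.} For $\lambda$ in the unit simplex, let $f^\lambda=\sum_k\lambda_kf^k$ and $\tilde f^\lambda=\sum_k\lambda_k\tilde f^k$. Define
\[
\mathcal V(\lambda)=\frac1\gamma\Bigl(\ip{f^\lambda}{\tbar+3r}+\sum_e\psi_e(\tilde f^\lambda_e)\Bigr).
\]

\begin{algorithm}[H]
\caption{Stage$(f,\gamma)$}\label{alg:stage}
\begin{algorithmic}[1]
\STATE $f^0:=(1-\theta)f+\theta u$, \quad $n:=36LK$
\FOR{$k=1,\dots,n$}
\STATE Find a deep point $y^k$ for $\nu_{k-1}$ and set $t^k:=t(y^k)$
\STATE Let $f^k$ be the assignment for $t^k$; if $\ip{f^k}{t^k}>C$, replace $f^k$ by $u$
\STATE Set $\hat t^k:=\max\{\tbar,\,t^k-4r\}$ coordinatewise, and compute $Q(\hat t^k)$
\ENDFOR
\STATE Find $\lambda=(\lambda_0,\dots,\lambda_n)$ in the simplex with $\mathcal V(\lambda)\le\min\mathcal V+1$
\STATE $\omega:=W_\gamma(f^\lambda)/(4K)$, \quad $f^+:=(f^\lambda+\omega f)/(1+\omega)$
\RETURN $f^+$ and a point $\hat t$ of least $Q$ among $\tbar,\hat t^1,\dots,\hat t^n$
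\end{algorithmic}
\end{algorithm}

Write $\bar s=\max_{e\notin S_0}s_e$, with $\bar s=0$ if $S_0=E$.

\begin{lemma}\label{lem:stage}
Let $K\ge2+|S_0|$, $f\in\F$ and $\Err_\gamma(f)\le2LK$. Then Algorithm~\ref{alg:stage} returns $f^+\in\F$ and $\hat t\ge\tbar$ with
\begin{align}
\Err_\gamma(f^+)&\le L\bigl(2+|S_0|+4W_\gamma(f^*)\bigr),\label{eq:primal}\\
Q(\hat t)+\Psi(f^+)&\le L\gamma(2+|S_0|)+4LdH\bar s .\label{eq:gap}
\end{align}
\end{lemma}

The first inequality involves only the equilibrium load, and it determines the length of a stage. The second involves a worst-case quantity, and it determines the number of stages.

\subsection{The complete method}

Let $\Delta(J)$ be the right-hand side of \eqref{eq:gap} for $L=3J$ and $\gamma=2^{-J}C$. From now on, $J$ is the least positive integer with $\Delta(J)\le\eps$. It can be computed from the input.

\begin{lemma}\label{lem:cost}
We have $J=O(\ln U)$. Under the assumptions of Lemma~\ref{lem:stage}, Algorithm~\ref{alg:stage} has a randomized implementation that is correct with probability at least $1-\delta$. It uses $2n+1$ assignments, $O(n|E|)$ operations on link vectors, and a number of other operations polynomial in $K$, $\ln U$ and $\ln(1/\delta)$.
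\end{lemma}

The equilibrium load is not known in advance, so we find $K$ by doubling. Each stage is run with failure probability $\delta/J$. A value of $K$ is abandoned if one of its stages is undefined or exceeds the operation count of Lemma~\ref{lem:cost}.

\begin{algorithm}[H]
\caption{Annealed cutting-plane method}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE accuracy $\eps$, set $S_0$
\FOR{$K=2,4,8,\dots$}
\STATE $f:=u$
\FOR{$j=1,\dots,J$}
\STATE $(f,\hat t):=\mathrm{Stage}(f,2^{-j}C)$
\ENDFOR
\STATE Write $f=\alpha\hat f+(1-\alpha)u$; if $\alpha>0$ and \eqref{eq:stop} holds, return $(\pi(\hat f),\hat t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The output is always certified by \eqref{eq:stop}. Randomness affects only the running time. With exact centroids, the bounds below on the number of assignments hold deterministically.

\begin{theorem}\label{thm:sd}
In the stable dynamics model, take $S_0=\emptyset$. Let $W^*=\sum_ef^*_e/\fbar_e$ for any equilibrium flow $f^*$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} meets \eqref{eq:stop} within
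\[
N=O\bigl((1+W^*)\ln^2U\bigr)
\]
assignments. Its total number of operations is then
\begin{equation}\label{eq:time}
O\bigl(N|O|(|E|+|V|\log|V|)\bigr)+\mathrm{poly}\bigl(N,\ln U,\ln(1/\delta)\bigr).
\end{equation}
\end{theorem}

For comparison with earlier bounds, note that
\[
W^*\le\min\Bigl\{|E|,\ \frac{dH}{\min_e\fbar_e}\Bigr\}.
\]
The first term is the factor in the cutting-plane bound. For the second, suppose that $d\ge\min_e\fbar_e$ and $\eps\le\Psi(g)-\Psi^*$. Otherwise the capacities never bind, or $g$ is already $\eps$-optimal. Then
\[
\frac{dH}{\min_e\fbar_e}\le\Bigl(\frac{M}{\min_e\fbar_e}\Bigr)^2
=\Bigl(\frac{MR_g}{\eps}\Bigr)^2\Bigl(\frac{\xi\eps}{\Psi(g)-\Psi^*}\Bigr)^2 .
\]
So, up to logarithms, Theorem~\ref{thm:sd} improves the first bound in \eqref{eq:KG} by at least the factor $((\Psi(g)-\Psi^*)/(\xi\eps))^2$. Both $\eps$ and the slack $\xi$ now appear only in the logarithm.

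We turn to the Beckmann model. Number the links so that $R_1\ge\dots\ge R_{|E|}$, and put $R_{|E|+1}=0$.

\begin{theorem}\label{thm:b}
In the Beckmann model, take $S_0=\{1,\dots,k\}$ with $0\le k\le|E|$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} meets \eqref{eq:stop} within
\begin{equation}\label{eq:b1}
N=O\Bigl(\Bigl(1+k+H\Bigl(\frac{dHR_{k+1}}{\eps}\Bigr)^{\mu}\Bigr)\ln^{2+\mu}U\Bigr)
\end{equation}
assignments, and \eqref{eq:time} holds. For $k=\min\{|E|,\lceil H(\tilde RM/\eps)^{2\mu/(2+\mu)}\rceil\}$ this gives
\begin{equation}\label{eq:b2}
N=O\Bigl(\min\Bigl\{|E|,\ 1+H\Bigl(\frac{\tilde RM}{\eps}\Bigr)^{\frac{2\mu}{2+\mu}}\Bigr\}\ln^{2+\mu}U\Bigr).
\end{equation}
\end{theorem}

For $\mu=1/4$, the quantity $(\tilde RM/\eps)^2$ in \eqref{eq:KG} becomes $H(\tilde RM/\eps)^{2/9}$. If only the steepest cost function is bounded, as in the usual analysis of smooth methods, the choice $k=0$ gives order $\eps^{-1/4}$. The rates of the Frank--Wolfe method and of accelerated exponential weights are $\eps^{-1}$ and $\eps^{-1/2}$.

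\section{Lower bounds}\label{sec:lower}

Call a method \emph{averaging} if its output flow is a convex combination of the all-or-nothing flows it has computed and, in the stable dynamics model, of $g$. This covers the methods of KG and the Frank--Wolfe method, as well as Algorithm~\ref{alg:main}. As in Klein and Young (2015), we bound the number of flows that any accurate combination must contain.

\begin{theorem}\label{thm:lower}
For every integer $n\ge1$ there are instances with $H=1$ and the following properties.
\begin{enumerate}
\item In the stable dynamics model, $W^*=n+1/4$ and $U=O(n)$. Every averaging method needs more than $n/2$ assignments to meet \eqref{eq:stop}.
\item In the Beckmann model, both $(dR_1/\eps)^\mu$ and $(\tilde RM/\eps)^{2\mu/(2+\mu)}$ are $O(n)$. Every averaging method needs more than $n$ assignments to meet \eqref{eq:stop}.
\end{enumerate}
\end{theorem}

Thus averaging methods cannot improve the linear dependence on $W^*$, or the exponents in \eqref{eq:b1} and \eqref{eq:b2}.

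\section{Conclusion}\label{sec:conclusion}

In the stable dynamics model, the number of assignments needed for a certified equilibrium is bounded by the equilibrium load, up to logarithms. In the Beckmann model with standard costs, it grows at most as $(\tilde RM/\eps)^{2/9}$, up to logarithms and a factor $H$. The method uses the same shortest-path routine and stopping criterion as KG.

These are complexity results, and we report no experiments. The polynomial in \eqref{eq:time} comes from log-concave sampling and has high degree, so the total time improves only when the network is large relative to $N$. If a fixed share of all links is congested, Theorem~\ref{thm:sd} gives no gain over classical cutting planes. At coarse accuracy, methods with other subroutines, such as that of Chen et al.\ (2025), may be faster. The same holds for the bound $O((RM/\eps)^2)$ of KG when only the dual value is wanted. Two questions remain open: whether deep points can be replaced by cheap deterministic centres, and what the right dependence on $H$ is.

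\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item F. Babonneau, O. du Merle, J.-P. Vial (2006). Solving large-scale linear multicommodity flow problems with an active set strategy and proximal-ACCPM. \emph{Oper. Res.} 54.
\item D. Baimurzina et al.\ (2019). Universal method of searching for equilibria and stochastic equilibria in transportation networks. \emph{Comput. Math. Math. Phys.} 59.
\item M. Beckmann, C. McGuire, C. Winsten (1956). \emph{Studies in the Economics of Transportation}.
\item D. Bertsimas, S. Vempala (2004). Solving convex programs by random walks. \emph{J. ACM} 51.
\item L. Chen, A. Graur, A. Sidford (2025). Accelerated approximate optimization of multi-commodity flows on directed graphs. arXiv:2503.24373.
\item B. Gr\"unbaum (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.} 10.
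\item M. Jaggi (2013). Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{ICML}.
\item A. Kalai, S. Vempala (2005). Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.} 71.
\item A. Kalai, S. Vempala (2006). Simulated annealing for convex optimization. \emph{Math. Oper. Res.} 31.
\item P. Klein, N. Young (2015). On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. \emph{SIAM J. Comput.} 44.
\item M. Kubentayeva, A. Gasnikov (2021). Finding equilibria in the traffic assignment problem with primal-dual gradient methods for stable dynamics model and Beckmann model. \emph{Mathematics} 9; arXiv:2008.02418.
\item M. Kubentayeva et al.\ (2023). Primal-dual gradient methods for searching network equilibria in combined models with nested choice structure and capacity constraints. arXiv:2307.00427.
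\item S. Lacoste-Julien, M. Jaggi (2015). On the global linear convergence of Frank--Wolfe optimization variants. \emph{NeurIPS}.
\item T. Loginov et al.\ (2026). The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
\item L. Lov\'asz, S. Vempala (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. \emph{FOCS}.
\item L. Lov\'asz, S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Struct. Algorithms} 30.
\item D. Mart\'inez-Rubio, C. Guzm\'an (2026). Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701.
\item Yu. Nesterov, A. de Palma (2003). Stationary dynamic solutions in congested transportation networks: summary and perspectives. \emph{Netw. Spat. Econ.} 3.
\item P. Vaidya (1996). A new algorithm for minimizing convex functions over convex sets. \emph{Math. Program.} 73.
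\item D. Q. Vu, K. Antonakopoulos, P. Mertikopoulos (2022). Routing in an uncertain world: adaptivity, efficiency, and equilibrium. arXiv:2201.02985.
\end{list}

\section{Appendix}

\subsection{Proof for the reconstruction}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:virtual}}]
We first show that $-\Phi(t^*)\le C$. In the Beckmann model put $q=1+1/\mu$. Then
\[
-\Phi(t^*)\le\ip{f^*}{\tau(f^*)}\le q\Psi^*\le C.
\]
In the stable dynamics model,
\[
-\Phi(t^*)\le\ip g{t^*}\le\Psi(g)+(1-\xi)h(t^*),\qquad h(t^*)=-\Phi(t^*)-\Psi^*\le-\Phi(t^*),
\]
so $-\Phi(t^*)\le\Psi(g)/\xi\le C$. Hence in both models every $f\in\F$ satisfies
\[
\Psi(f)\ge\ip f{t^*}-h(t^*)\ge-\Phi(t^*)-h(t^*)=\Psi^*.
\]

Now let $A=\Psi(f)=\Psi(\alpha\hat f)+(1-\alpha)C\le2\Psi(g)$. Since $A\le C/2$, we have $\alpha>0$.

In the stable dynamics model $\alpha\hat f\le\fbar$, so $\eta\le(1-\alpha)/\alpha$. Therefore
\[
\Psi(\pi(\hat f))\le\ip{\hat f}\tbar+\frac\eta\xi\Psi(g)
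\le\frac{A-(1-\alpha)C+(1-\alpha)C/4}{\alpha}\le A .
\]
In the Beckmann model $C\ge qA$, and Bernoulli's inequality gives
\[
\alpha^q\Psi(\hat f)\le\Psi(\alpha\hat f)\le A\bigl(1-q(1-\alpha)\bigr)\le\alpha^qA.\qedhere
\]
\end{proof}

\subsection{Proofs for one stage}

In this subsection we write $W=W_\gamma$ and $\Err=\Err_\gamma$. Since $c_es_e^{1+\mu}=\gamma$,
\begin{equation}\label{eq:conj}
\psi_e(z_e)/\gamma=\sup_{x\ge0}\{a_e(z)x-x^{1+\mu}\}.
\end{equation}
Together with $x\le1+x^{1+\mu}$, this shows that
\begin{equation}\label{eq:light}
\psi_e(z_e)/\gamma\le a_e(z)\qquad\text{whenever } a_e(z)\le1 .
\end{equation}

\begin{lemma}\label{lem:mgf}
If $z\ge0$ and $\Psi(z)<\infty$, then
\[
\ln\Ex\exp\frac{(1-\theta)\ip z{t(y)}}{\gamma}\le(1-\theta)\frac{\Psi(z)+4\ip zr}{\gamma}+L|S_0| .
\]
\end{lemma}

\begin{proof}
Fix $e$, and put $a=(1-\theta)a_e(z)$. The variable $v=y_e^{1+\mu}$ is exponential with mean $1$. By \eqref{eq:conj}, $ay_e\le(1-\theta)(\psi_e(z_e)/\gamma+v)$. Since $\Ex\exp((1-\theta)v)=1/\theta\le2^J$,
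\[
\ln\Ex\exp(ay_e)\le(1-\theta)\psi_e(z_e)/\gamma+L/2 .
\]
If $a>1/2$, then $L/2\le La$. If $a\le1/2$, then $y_e\le1+v$ gives instead
\[
\ln\Ex\exp(ay_e)\le a-\ln(1-a)\le3a\le La .
\]
So $\ln\Ex\exp(ay_e)$ exceeds $(1-\theta)\psi_e(z_e)/\gamma$ by at most $L\min\{1,a\}$. Use the bound $L$ on $S_0$ and the bound $La$ elsewhere. The latter terms sum to $(1-\theta)\ip zr/\gamma$. The lemma follows by independence, after adding the constant $(1-\theta)\ip z{\tbar+3r}/\gamma$.
\end{proof}

The next lemma shows that the tolls pay for the entries dropped from the cuts.

\begin{lemma}\label{lem:round}
Assume $\Err(f)\le2LK$. For any $\lambda$ in the simplex, the flow $f^+$ defined in Algorithm~\ref{alg:stage} belongs to $\F$ and satisfies
\[
0\le\Err(f^+)\le\mathcal V(\lambda)-\Psi^*/\gamma .
\]
\end{lemma}

\begin{proof}
The flow $f^+$ is a convex combination of points of $\F$, so $\Err(f^+)\ge0$ by Lemma~\ref{lem:virtual}. Put $z_e=f^\lambda_e-\tilde f^\lambda_e\ge0$. By the definition of the cuts, $z$ vanishes on $S$, and
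\[
a_e(z)\le W(f^\lambda)/(8K)=\omega/2 .
\]
If $\omega=0$, then $z=0$, $W(f^\lambda)=0$ and $f^+=f^\lambda$, and the upper bound is an equality.

Let $\omega>0$. By convexity,
\[
(1+\omega)\psi_e(f^+_e)\le\psi_e(\tilde f^\lambda_e)+\omega\,\psi_e(f_e+z_e/\omega).
\]
For $e\in S$ the last term is $\omega\psi_e(f_e)$. For $e\notin S$ we have $a_e(f+z/\omega)\le1$, so by \eqref{eq:light} the last term is at most $\gamma(\omega a_e(f)+a_e(f^\lambda))$. Summing over $e$ and adding the linear part of $\Psi$, we get
\[
(1+\omega)\frac{\Psi(f^+)}\gamma\le\mathcal V(\lambda)-3LW(f^\lambda)+\omega\frac{\Psi(f)}\gamma+\omega W(f)+W(f^\lambda).
\]
Also $(1+\omega)W(f^+)=W(f^\lambda)+\omega W(f)$. Hence
\[
(1+\omega)\Err(f^+)\le\mathcal V(\lambda)-\frac{\Psi^*}{\gamma}-(2L-1)W(f^\lambda)+\omega\bigl(\Err(f)+W(f)\bigr).
\]
The last term is at most $4LK\omega=LW(f^\lambda)$, so the preceding term absorbs it.
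\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:stage}}]
We follow the potential $Z_k$ through the stage.

\emph{Initial value.} By \eqref{eq:cut}, $\ell_0(y)\le1+(1-\theta)\ip f{t(y)}/\gamma$. Lemma~\ref{lem:mgf} and the assumptions give
\begin{equation}\label{eq:Z0}
\ln Z_0\le\frac{\Psi^*}\gamma+4\Err(f)+L|S_0|+1\le\frac{\Psi^*}{\gamma}+9LK-1 .
\end{equation}
In particular, all the measures $\nu_k$ are well defined.

\emph{Lower bound.} The function $m_n$ is nondecreasing in each coordinate. So for every $x\in\R^E_+$,
\[
Z_n\ge\exp(m_n(x))\,\nu(y\ge x)=\exp\Bigl(m_n(x)-\sum_ex_e^{1+\mu}\Bigr).
\]
Write $m_n=\min_\lambda\sum_k\lambda_k\ell_k$ and take the supremum over $x$. The expression is linear in $\lambda$ and concave in $x$, and the simplex is compact, so the minimax theorem applies. By \eqref{eq:conj} and Lemma~\ref{lem:round},
\begin{equation}\label{eq:Zlow}
\ln Z_n\ge\min_\lambda\mathcal V(\lambda)\ge\Psi^*/\gamma .
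\end{equation}

\emph{One step.} Put $D_k=-\Phi(t^k)-h(\hat t^k)$ and $D=\max\{0,D_1,\dots,D_n\}$. We claim that
\begin{equation}\label{eq:step}
Z_k\le\tfrac34Z_{k-1}+\exp\bigl(1+L|S_0|+D/\gamma\bigr).
\end{equation}
Let $z_e=\partial h(\hat t^k)/\partial t_e$ on the links where $\hat t^k_e>\tbar_e$, and let all other coordinates of $z$ be zero. On the support of $z$ we have $\hat t^k=t^k-4r$, so
\begin{equation}\label{eq:fenchel}
\Psi(z)=\ip z{\hat t^k}-h(\hat t^k)=\ip z{t^k-4r}-h(\hat t^k).
\end{equation}
Consider the affine function
\[
A(y)=1+\frac{1-\theta}{\gamma}\bigl(\ip z{t(y)-t^k}-\Phi(t^k)\bigr).
\]
By \eqref{eq:cut} and the choice of $f^k$,
\[
\ell_k(y^k)\le\frac{\min\{-\Phi(t^k),\,C\}}{\gamma}\le\frac{-(1-\theta)\Phi(t^k)+\theta C}{\gamma}=A(y^k).
\]
Thus the set $\Pi=\{y:\ell_k(y)\le A(y)\}$ contains $y^k$. It is a closed half-space or the whole space, so $\nu_{k-1}(\Pi)\ge1/4$. We have $m_k\le A$ on $\Pi$, and $m_k\le m_{k-1}$ outside $\Pi$. Therefore
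\[
Z_k\le\tfrac34Z_{k-1}+\Ex\exp(A).
\]
Lemma~\ref{lem:mgf} and \eqref{eq:fenchel} give $\ln\Ex\exp(A)\le1+L|S_0|+(1-\theta)D_k/\gamma$. This proves \eqref{eq:step}.

\emph{End of the stage.} Iterating \eqref{eq:step}, we obtain
\[
Z_n\le(3/4)^nZ_0+4\exp\bigl(1+L|S_0|+D/\gamma\bigr).
\]
Since $(3/4)^n\le\exp(-9LK)$, the first term is at most $Z_n/2$ by \eqref{eq:Z0} and \eqref{eq:Zlow}. For the vector $\lambda$ chosen by the algorithm, it follows that
\[
\mathcal V(\lambda)\le1+\ln Z_n\le2+\ln8+L|S_0|+D/\gamma .
\]
As $2+\ln8\le2L$, Lemma~\ref{lem:round} yields
\begin{equation}\label{eq:end}
\frac{\Psi(f^+)}{\gamma}\le\Err(f^+)+\frac{\Psi^*}{\gamma}\le L(2+|S_0|)+\frac D\gamma .
\end{equation}

It remains to bound $D$. Since $t^k\le\hat t^k+4r$, every $f'\in\Theta X$ satisfies
\[
D_k\le\ip{f'}{\hat t^k}-h(\hat t^k)+4\ip{f'}r .
\]
Taking $f'=f^*$ gives $D_k\le\Psi^*+4\gamma LW(f^*)$. Taking $f'$ to be the assignment for $\hat t^k$ gives
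\[
D_k\le-Q(\hat t^k)+4LdH\bar s\le-Q(\hat t)+4LdH\bar s .
\]
Both upper bounds are nonnegative, because $\Psi^*\ge0$ and $Q(\hat t)\le Q(\tbar)\le0$. So both hold for $D$. Substituting them into \eqref{eq:end} proves \eqref{eq:primal} and \eqref{eq:gap}.
\end{proof}

\subsection{Proof of the operation count}

We use the following facts on log-concave distributions (Lov\'asz and Vempala, 2006, 2007).
\begin{itemize}
\item[(F1)] Linear images of log-concave distributions are log-concave. A log-concave density on the line gives mass at least $\exp(-1)$ to each side of its mean. If its variance is $1$, the density is at most $1$.
\item[(F2)] If $Y$ is a log-concave random vector and $x>1$, then $\|Y\|_2$ exceeds $x$ times its root mean square with probability at most $\exp(1-x)$.
\item[(F3)] Let $F$ be convex and $\Lambda$-Lipschitz on a cube in $\R^m$ with side between $1$ and $\Lambda$. One can sample within total variation $\delta$ of the density proportional to $\exp(-F)$ on the cube, using $\mathrm{poly}(m,\ln(\Lambda/\delta))$ operations and evaluations of $F$.
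\end{itemize}
Fact (F3) combines their optimization, rounding and sampling algorithms.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cost}}]
\emph{Number of stages.} Let $\gamma=2^{-j}C$ with $j\ge1$. In the stable dynamics model $s_e=\gamma/\fbar_e$. In the Beckmann model,
\begin{equation}\label{eq:ds}
ds_e=\bigl((1+\mu)\gamma\bigr)^{\frac1{1+\mu}}(dR_e)^{\frac\mu{1+\mu}}\le2^{(1-j)/2}(C+d\tilde R),
\end{equation}
and $H\le|E|$. Recalling that $S_0=\emptyset$ in the stable dynamics model, we get $\Delta(j)\le27j\,2^{-j/2}U\eps$ in both models. Hence $J=O(\ln U)$.

\emph{Size of the cuts.} Since $W(f)\le2K$, we have $|S|\le5K$. So each $\ell_k$ depends on at most $13K$ coordinates. Call a coordinate \emph{active} if one of the current cuts depends on it. The number of active coordinates is $m\le13K(n+1)$.

The slopes of the cuts are at most $\max_eds_e/\gamma\le U^{O(1)}$, using \eqref{eq:ds} in the Beckmann model. For $k\ge1$ we have $0\le\ell_k(0)\le C/\gamma\le2^J$. Both $\ell_0(0)$ and $\Psi(f)/\gamma$ are at most $2^J+6LK+1$. Thus all these numbers, and also $1/\theta$, are at most $(KU)^{O(1)}$.

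\emph{Deep points.} Under $\nu_k$, the inactive coordinates are independent of the active ones and keep their original law. Set each of them to its mean $\Gamma(1+1/(1+\mu))$. If $m=0$, this gives the centroid. Otherwise we restrict the active coordinates to a cube $[1/(40m),Y]^m$ that has mass at least $0.95$.

For the lower faces, note that $\exp(m_k)$ is nondecreasing in $y_e$. Hence for $x\le1$,
\[
\nu_k(y_e<x)\le\nu(y_e<x)\le x .
\]
So the lower faces remove mass at most $1/40$.

For the upper faces, let $T$ be the sum of $y_e^{1+\mu}$ over the active coordinates, and put $B=\ell_0(0)+\Psi(f)/\gamma$. By \eqref{eq:conj}, $m_k\le\ell_0\le B+(1-\theta)T$. Also $Z_k\ge1$, since $m_k\ge0$. Markov's inequality gives
\[
\nu_k(T>Y)\le\exp(B-\theta Y/2)\,(2/\theta)^m .
\]
This is at most $1/40$ for some $Y$ with $2\le Y\le(KU)^{O(1)}$, and $T\le Y$ implies that every active coordinate is at most $Y$.

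On the cube, the negative logarithm of the density is convex and $(KU)^{O(1)}$-Lipschitz, so (F3) applies. Average $O(m\ln^2(2n/\delta))$ independent samples. Draw them accurately enough that their total variation errors sum to at most $\delta/(2n)$. By (F1) and (F2), with probability at least $1-\delta/n$ the average is within $0.1$ of the restricted mean, in the norm given by the inverse covariance matrix. By (F1), every closed half-space containing the resulting point then has $\nu_k$-measure at least
\[
0.95\,(\exp(-1)-0.1)>1/4 .
\]
A union bound over the $n$ steps gives the stated probability.

\emph{Master problem.} By \eqref{eq:conj}, $\mathcal V$ is determined by the coefficients of the cuts, and it is a convex function of $n+1$ variables. In the Beckmann model it is finite on the whole simplex. In the stable dynamics model its domain is given by the $m$ inequalities $a_e(\tilde f^\lambda)\le1$. The vertex $\lambda_0=1$ satisfies these with slack at least $\theta$.

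In both cases the domain contains a ball of radius $(KU)^{-O(1)}$ in the affine hull of the simplex, and $0\le\mathcal V\le(KU)^{O(1)}$ on the domain. The ellipsoid method therefore finds a point of the domain with error at most $1$ in $\mathrm{poly}(K,\ln U)$ operations.

Forming the times, the cuts and $f^+$ takes $O(n|E|)$ operations. Each step uses two assignments, and one more evaluates $Q(\tbar)$.
\end{proof}

\subsection{Proofs of the complexity bounds}

Put $\gamma_j=2^{-j}C$ and $K_0=2+|S_0|+4W_{\gamma_J}(f^*)$. We first show, for both models, that with probability at least $1-\delta$ Algorithm~\ref{alg:main} stops within
\begin{equation}\label{eq:count}
O(J^2K_0)\ \text{assignments.}
\end{equation}

Consider the first run with $K\ge K_0$, and suppose that all its points $y^k$ are deep. Halving $\gamma$ multiplies $W_\gamma$ by $2^{\mu/(1+\mu)}\in[1,2]$. Hence $W_{\gamma_j}(f^*)\le W_{\gamma_J}(f^*)$ and $\Err_{\gamma/2}\le2\Err_\gamma$.

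Initially $\Err_{\gamma_1}(u)\le2\le2LK$. If a stage starts with $\Err_{\gamma_j}(f)\le2LK$, then \eqref{eq:primal} gives $\Err_{\gamma_j}(f^+)\le LK$, and so $\Err_{\gamma_{j+1}}(f^+)\le2LK$. By induction, Lemmas~\ref{lem:stage} and~\ref{lem:cost} apply at every stage. In particular, all points of the run are deep with probability at least $1-\delta$.

After the last stage, \eqref{eq:gap} gives $Q(\hat t)+\Psi(f)\le\eps$. Thus $\Psi(f)\le\Psi^*+\eps\le2\Psi(g)$, and Lemma~\ref{lem:virtual} yields \eqref{eq:stop}. A run uses at most $J(72LK+1)$ assignments. Summing over the powers of two $K\le2K_0$ proves \eqref{eq:count}, and Lemma~\ref{lem:cost} gives \eqref{eq:time}.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sd}}]
Here $W_\gamma(f^*)=W^*$ for every $\gamma$, so $K_0=2+4W^*$. Apply \eqref{eq:count} with $J=O(\ln U)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:b}}]
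Take $\gamma=\gamma_J$. We have $W_\gamma(f^*)\le dH\bar s/\gamma$. Since $\Delta(1)\ge3C>\eps$, we have $J\ge2$. By minimality of $J$, $\eps<\Delta(J-1)\le2\Delta(J)$. Hence
\[
\eps/2<L\gamma(2+k)+4LdH\bar s\le\eps .
\]
If $L\gamma(2+k)>\eps/4$, the right inequality gives $dH\bar s/\gamma\le2+k$. Otherwise the left inequality gives $\bar s>\eps/(16LdH)$. In that case $k<|E|$ and $\gamma=c_{k+1}\bar s^{1+\mu}$, so
\[
\frac{dH\bar s}{\gamma}=(1+\mu)H\Bigl(\frac{R_{k+1}}{\bar s}\Bigr)^{\mu}
\le2H\Bigl(\frac{16LdHR_{k+1}}{\eps}\Bigr)^{\mu}.
\]
Now \eqref{eq:count} implies \eqref{eq:b1}.

For \eqref{eq:b2}, put $x=\tilde RM/\eps$. If $k=|E|$, the last term of \eqref{eq:b1} vanishes. Otherwise $k\ge Hx^{2\mu/(2+\mu)}$. Using $R_{k+1}\le\tilde R/\sqrt k$ and $dH\le M\sqrt H$, we get
\[
H\Bigl(\frac{dHR_{k+1}}{\eps}\Bigr)^\mu\le H\bigl(x\sqrt{H/k}\bigr)^\mu\le Hx^{\frac{2\mu}{2+\mu}}\le k.\qedhere
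\]
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Both networks have one origin and one destination, joined by parallel links. Each assignment therefore uses a single link.

(1) Take $n$ fast links with $\tbar_e=1$ and $\fbar_e=d/(2n)$, and one slow link with $\tbar_e=2$ and $\fbar_e=2d$. Let $g$ use only the slow link, and put $\eps=d/5$. The equilibrium fills the fast links and sends $d/2$ along the slow one. So $\Psi^*=3d/2$, $W^*=n+1/4$, $\xi=1/2$ and $U=O(n)$.

After at most $n/2$ assignments, the output uses at most $n/2$ fast links. If it respects the capacities, these links carry at most $d/4$. Its cost is then at least $7d/4>\Psi^*+\eps$.

(2) Take $2n$ identical links, and put $\eps=(\mu/5)\,dR_1n^{-1/\mu}$. For a feasible flow,
\[
\Psi(f)=d\,\tbar_1+\frac{\mu}{1+\mu}\,dR_1\sum_e(f_e/d)^{1+1/\mu}.
\]
At equilibrium the sum equals $(2n)^{-1/\mu}\le n^{-1/\mu}/2$. For a flow on at most $n$ links, it is at least $n^{-1/\mu}$ by convexity. The error of such a flow is therefore at least $(\mu/4)\,dR_1n^{-1/\mu}>\eps$.

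Finally, $dR_1/\eps=(5/\mu)\,n^{1/\mu}$ and $\tilde RM/\eps=(10/\mu)\,n^{(2+\mu)/(2\mu)}$. Raising these to the powers $\mu$ and $2\mu/(2+\mu)$ gives $O(n)$ in both cases.
\end{proof}

\end{document}
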